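# A short convergence proof for the alternating linearization bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Kiwiel's convergence theorem for the alternating linearization bundle method. The method minimizes the sum of two convex functions, one of which is evaluated with a bounded error. The algorithm, the conclusions and the assumptions (locally bounded oracle and model subgradients) are those of the original theorem. The proof evaluates one quadratic identity at three points, one for each kind of step. A brief additional argument shows that the assumption on the model subgradients can be dropped.

**Keywords:** nondifferentiable optimization, convex programming, proximal bundle method, alternating linearization, inexact oracle

## 1 Introduction

We reprove the convergence of Kiwiel's bundle method [7] for the problem

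$$\theta_*:=\inf\{\theta(\cdot):=\sigma(\cdot)+\pi(\cdot)\}.\tag{1.1}$$

Here $\sigma:\mathbb R^m\to(-\infty,\infty]$ and $\pi:C\to\mathbb R$ are closed proper convex functions, $C:=\operatorname{dom}\sigma$, and $\theta:=\infty$ outside $C$. The infimum need not be finite or attained.

An oracle supplies affine minorants of $\pi$ whose error at the query point is at most $\epsilon_\pi$. The method keeps a convex model $\check\pi_k\le\pi$, a center $\hat u^k$ and a stepsize $t_k$. With $q_k(\cdot):=|\cdot-\hat u^k|^2/(2t_k)$, where $|\cdot|$ is the Euclidean norm, it computes

$$\check u^{k+1}:=\arg\min\,(\bar\sigma_{k-1}+\check\pi_k+q_k),\tag{1.2}$$

$$u^{k+1}:=\arg\min\,(\sigma+\bar\pi_k+q_k).\tag{1.3}$$

The functions $\bar\sigma_{k-1}$ and $\bar\pi_k$ are linearizations of $\sigma$ and $\check\pi_k$. The principal result of [7] is its Theorem 3.3. It says that, if the oracle and model subgradients are locally bounded, the centers are asymptotically $\epsilon_\pi$-optimal, and a computable optimality measure has lower limit zero whenever $\theta_*>-\infty$.

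The main work in [7] concerns an infinite run of null steps [7, Lem. 3.2]. That proof interlaces the optimal values of (1.2) and (1.3) and shows that two sequences of displacements vanish. It then estimates the linearization error with two correction terms, one for the prox term and one for $\bar\sigma_k$. The second of these needs a bound on the subgradients of $\sigma$. For the remaining cases, the reader is asked to adapt [6, Sect. 3].

Our simplification is to compare two consecutive iterations at the single point $\check u^{k+2}$, and to retain the gap $\check\pi_{k+1}-\bar\pi_k$ in that comparison. Then $\bar\sigma_k$ cancels and the change in the prox term has the favorable sign. The resulting inequality (3.3) controls the displacement and the model gap together. We need one sequence of values, one displacement, no correction terms and no bound on the subgradients of $\sigma$. The identity behind (3.3), evaluated at the origin and at the center, settles the other cases. Apart from the optimality conditions of (1.2) and (1.3), no outside result is used.

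Several ingredients are known. The division into descent, noise and null steps, and the ideas used for the first two, come from Kiwiel [5, 6]; see [10] for a general theory of inexact oracles. Completing the square to show that subproblem values increase during null steps is classical. See [2] for bundle methods and [4, 8] for alternating linearization. Recent short forms of that argument appear in [3] and [9, Lem. 2], for exact oracles and one subproblem per iteration. Our removal of the bound on the model subgradients was suggested by Dykstra's algorithm, which converges even without bounded multipliers [1, 11].

Section 2 restates the method and derives the identity. Section 3 proves the theorem. Section 4, which that proof does not need, removes one assumption and treats approximate solutions of (1.3).

## 2 The alternating linearization bundle method

Inequalities involving $\pi$ are understood on $C$. For a fixed $\epsilon_\pi\ge0$, the oracle called at $u^k\in C$ returns an affine function $\pi_k$, with gradient $g^k$, such that

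$$\pi_k\le\pi\quad\text{and}\quad\pi_k(u^k)\ge\pi(u^k)-\epsilon_\pi.\tag{2.1}$$

Each center $\hat u^k$ is a point $u^j$ at which the oracle has been called. It carries the value $\hat\theta_k:=\sigma(u^j)+\pi_j(u^j)$, written $\theta^k_{\hat u}$ in [7]. Thus

$$\theta_*\le\theta(\hat u^k)\le\hat\theta_k+\epsilon_\pi.\tag{2.2}$$

The following is Algorithm 2.1 of [7], with its counters described in words.

**Algorithm 2.1**

**Step 0.** Take $u^1\in C$, $p_\sigma^0\in\partial\sigma(u^1)$, $\kappa\in(0,1)$ and $t_1\ge t_{\min}>0$. Obtain $\pi_1$ from the oracle. Put $\bar\pi_0:=\pi_1$, $\bar\sigma_0:=\sigma(u^1)+\langle p_\sigma^0,\cdot-u^1\rangle$, $\hat u^1:=u^1$, $\hat\theta_1:=\sigma(u^1)+\pi_1(u^1)$ and $k:=1$.

**Step 1.** Take any convex $\check\pi_k:\mathbb R^m\to\mathbb R$ with

$$\max\{\bar\pi_{k-1},\pi_k\}\le\check\pi_k\le\pi.\tag{2.3}$$

**Step 2.** Solve (1.2) and put

$$p_\pi^k:=(\hat u^k-\check u^{k+1})/t_k-p_\sigma^{k-1},\qquad \bar\pi_k:=\check\pi_k(\check u^{k+1})+\langle p_\pi^k,\cdot-\check u^{k+1}\rangle.$$

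**Step 3.** Solve (1.3) and put

$$p^k:=(\hat u^k-u^{k+1})/t_k,\qquad p_\sigma^k:=p^k-p_\pi^k,\qquad\bar\sigma_k:=\sigma(u^{k+1})+\langle p_\sigma^k,\cdot-u^{k+1}\rangle,$$

$$\bar\theta_k:=\bar\sigma_k+\bar\pi_k,\qquad v_k:=\hat\theta_k-\bar\theta_k(u^{k+1}),\qquad\epsilon_k:=v_k-t_k|p^k|^2.$$

**Step 4.** Stop if $\max\{|p^k|,\epsilon_k\}=0$.

**Step 5.** If $v_k<-\epsilon_k$, multiply $t_k$ by 10 and return to Step 2 (*noise step*).

**Step 6.** Obtain $\pi_{k+1}$ from the oracle at $u^{k+1}$.

**Step 7.** If

$$\sigma(u^{k+1})+\pi_{k+1}(u^{k+1})\le\hat\theta_k-\kappa v_k,\tag{2.4}$$

let $\hat u^{k+1}:=u^{k+1}$ and let $\hat\theta_{k+1}$ be the left side of (2.4) (*descent step*). Otherwise keep the center and its value (*null step*).

**Step 8.** After a descent step, take any $t_{k+1}\ge t_{\min}$. After a null step, take $t_{k+1}\in[t_{\min},t_k]$, with $t_{k+1}=t_k$ if a noise step has occurred since the latest descent step (or since the start, if there was none).

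**Step 9.** Replace $k$ by $k+1$ and return to Step 1.

We call one execution of Steps 2 and 3 a *pass*. Because of Step 5, an iteration may contain several passes, or infinitely many. Quantities with index $k$ refer to the current pass, and limits are taken along the sequence of all passes (see Remark 3.3). If the method stops, a limit means the final value.

The affine function $\bar\theta_k$ has gradient $p^k$. Hence $\hat\theta_k-\bar\theta_k(0)=v_k+\langle p^k,u^{k+1}\rangle=\epsilon_k+\langle p^k,\hat u^k\rangle$, and the *optimality measure* of [7] is

$$V_k:=\max\{|p^k|,\ \epsilon_k+\langle p^k,\hat u^k\rangle\}=\max\{|p^k|,\ \hat\theta_k-\bar\theta_k(0)\}.\tag{2.5}$$

We work with the midpoint of $\epsilon_k$ and $v_k$:

$$w_k:=\tfrac12(\epsilon_k+v_k)=v_k-\tfrac12t_k|p^k|^2,\qquad \epsilon_k\le w_k\le v_k.\tag{2.6}$$

The test of Step 5 reads $w_k<0$. So at every descent or null step,

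$$0\le w_k\le v_k\quad\text{and}\quad|p^k|^2\le2v_k/t_{\min}.\tag{2.7}$$

In particular, $\hat\theta_k$ is nonincreasing.

**Lemma 2.2** *In every pass,*

$$(\bar\theta_k+q_k)(u)=\hat\theta_k-w_k+\frac{|u-u^{k+1}|^2}{2t_k}\quad\text{for all }u,\tag{2.8}$$

$$(\bar\sigma_{k-1}+\check\pi_k+q_k)(\check u^{k+1})\le\hat\theta_k-w_k,\tag{2.9}$$

$$\tfrac12t_k|p^k|^2=\frac{|u^{k+1}-\hat u^k|^2}{2t_k}\le w_k+\epsilon_\pi,\tag{2.10}$$

$$\hat\theta_k\le\theta(u)+V_k(1+|u|)\quad\text{for all }u.\tag{2.11}$$

*Proof.* The optimality conditions of (1.2) and (1.3) are $p_\pi^k\in\partial\check\pi_k(\check u^{k+1})$ and $p_\sigma^k\in\partial\sigma(u^{k+1})$. Therefore $\bar\pi_k\le\check\pi_k\le\pi$, $\bar\sigma_k\le\sigma$ and $\bar\theta_k\le\theta$.

The quadratic $\bar\theta_k+q_k$ has Hessian $I/t_k$. At $u^{k+1}$ its gradient is zero and its value is $\hat\theta_k-w_k$. This proves (2.8).

The quadratic $\bar\sigma_{k-1}+\bar\pi_k+q_k$ has zero gradient at $\check u^{k+1}$, so its minimum is the left side of (2.9). Its value at $u^{k+1}$ is at most $\hat\theta_k-w_k$, because $\bar\sigma_{k-1}(u^{k+1})\le\sigma(u^{k+1})=\bar\sigma_k(u^{k+1})$. This proves (2.9).

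For (2.10), put $u=\hat u^k$ in (2.8) and use $\bar\theta_k(\hat u^k)\le\theta(\hat u^k)\le\hat\theta_k+\epsilon_\pi$. Finally, (2.5) gives $\hat\theta_k\le V_k+\bar\theta_k(0)\le V_k+\theta(u)-\langle p^k,u\rangle$, and (2.11) follows. ∎

## 3 Convergence

The assumptions of [7] are:

$$\{g^k\}\text{ is bounded if }\{u^k\}\text{ is bounded},\tag{3.1}$$

$$\{p_\pi^k\}\text{ is bounded if }\{u^k\}\text{ is bounded}.\tag{3.2}$$

We begin with null steps.

**Lemma 3.1** *Assume (3.1) and (3.2). Suppose the method does not stop and all but finitely many passes end in null steps. Then $V_k\to0$.*

*Proof.* Consider only $k$ so large that every iteration from $k$ on is a single pass ending in a null step. Then the center and its value are constant, $w_k\ge0$ and $t_{k+1}\le t_k$. In particular, $q_{k+1}\ge q_k$.

Put $d^k:=\check u^{k+2}-u^{k+1}$. Write (2.9) for $k+1$, replace $q_{k+1}$ by $q_k$, and subtract (2.8) at $u=\check u^{k+2}$. This gives

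$$\frac{|d^k|^2}{2t_k}+(\check\pi_{k+1}-\bar\pi_k)(\check u^{k+2})\le w_k-w_{k+1}.\tag{3.3}$$

Both terms on the left are nonnegative, the second by (2.3). So $w_k$ decreases to a finite limit, and both terms tend to zero. Since $t_k$ is bounded, $d^k\to0$, and $\{u^k\}$ is bounded by (2.10).

We have $\sigma(u^{k+1})+\bar\pi_k(u^{k+1})=\hat\theta_k-v_k$, so the failure of (2.4) means that

$$(1-\kappa)v_k<(\pi_{k+1}-\bar\pi_k)(u^{k+1}).\tag{3.4}$$

As $\pi_{k+1}-\bar\pi_k$ is affine and $\pi_{k+1}\le\check\pi_{k+1}$, the right side is at most

$$(\check\pi_{k+1}-\bar\pi_k)(\check u^{k+2})+|g^{k+1}-p_\pi^k|\,|d^k|.$$

This tends to zero, by (3.1) and (3.2). Hence $v_k\to0$ and $p^k\to0$ by (2.7). Since $\epsilon_k\le v_k$ and the center is fixed, $V_k\to0$. ∎

We can now prove [7, Thm. 3.3]. Let $\hat\theta_\infty:=\lim\hat\theta_k\in[-\infty,\infty)$.

**Theorem 3.2** *Under (3.1) and (3.2), Algorithm 2.1 has the following properties.*

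1. *$\hat\theta_k\downarrow\hat\theta_\infty\le\theta_*$, and $\liminf V_k=0$ if $\theta_*>-\infty$.*
2. *$\theta_*\le\liminf\theta(\hat u^k)\le\limsup\theta(\hat u^k)\le\hat\theta_\infty+\epsilon_\pi$.*

*Proof.* Assertion 2 follows from (2.2). If $\hat\theta_\infty=-\infty$, then $\theta_*=-\infty$ and assertion 1 holds. So let $\hat\theta_\infty$ be finite. By (2.11), it suffices to show that $\liminf V_k=0$. If the method stops, then $V_k=0$ in the last pass. Otherwise there are three cases.

*Infinitely many descent steps.* By (2.4), the sum of $\kappa v_k$ over these steps is at most $\hat\theta_1-\hat\theta_\infty$. So $w_k\to0$ and $p^k\to0$ along them, by (2.7). At a descent step, (2.8) with $u=0$ reads

$$|\hat u^k|^2-|\hat u^{k+1}|^2=2t_k\,[\hat\theta_k-\bar\theta_k(0)-w_k].$$

Suppose that $\liminf V_k>\delta>0$. By (2.5), the bracket exceeds $\delta$ at all sufficiently late descent steps. Each of them lowers $|\hat u^k|^2$ by at least $2t_{\min}\delta$, and no other step moves the center. This is impossible, since $|\hat u^k|^2\ge0$.

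*Finitely many descent steps and infinitely many noise steps.* Eventually the center is fixed and Step 8 cannot reduce the stepsize, so $t_k\to\infty$. In passes that end in noise steps we have $\epsilon_k\le w_k<0$. Along these passes, (2.10) gives $|p^k|^2\le2\epsilon_\pi/t_k\to0$, and hence $V_k\le|p^k|(1+|\hat u^k|)\to0$.

*Finitely many descent steps and finitely many noise steps.* Lemma 3.1 applies. ∎

**Remark 3.3** The lower limit of $V_k$ includes the values computed just before noise steps, which [7] bounds in its (2.19). The theorem would be false without them, as the following example shows.

Let $m=1$, $\sigma=0$, $\pi(u)=\max\{-u,0\}$, $u^1=0$ and $\epsilon_\pi=t_1=t_{\min}=1$. With $a_k:=10^{(1-k)/2}$, take

$$\pi_1(u)=-1-u,\qquad\pi_k(u)=-a_ku\ \ (k\ge2),\qquad\check\pi_k(u)=\max\{-a_ku,-2\}.$$

Inductively, iteration $k$ starts with $\hat u^k=0$, $\hat\theta_k=-1$ and $t_k=a_k^{-2}$. Its first pass has $v_k=0$, $\epsilon_k=-1$ and $V_k=a_k$, and ends in a noise step. Its second pass has $u^{k+1}=2/a_k$, $v_k=1$, $\epsilon_k=3/5$ and $\bar\pi_k(u)=-(8+a_ku)/5\le\check\pi_{k+1}(u)$. Since $\pi_{k+1}(u^{k+1})=-2/\sqrt{10}>-1$, condition (2.1) holds and a null step follows. Thus (3.1) and (3.2) hold, but $V_k=3/5$ at the end of every iteration.

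## 4 Modifications

### 4.1 Dropping the bound on the model subgradients

The usual models satisfy (3.2) whenever (3.1) holds [7, Rem. 3.1]. In fact the theorem does not need (3.2) for any model allowed by (2.3).

**Proposition 4.1** *The conclusions of Theorem 3.2 hold under (3.1) alone.*

*Proof.* Condition (3.2) was used only after (3.4) in the proof of Lemma 3.1. In the setting of that proof, we still have (3.4), $d^k\to0$ and boundedness of $\{g^k\}$. It suffices to show that $\liminf v_k=0$, since $V_k\to0$ then follows along a subsequence as before.

Put $r_k:=\frac12t_k|p_\pi^k|^2$. By Steps 3 and 2, the quadratics $\bar\sigma_k+q_k$ and $\bar\sigma_k+q_{k+1}$ are minimized at $u^{k+1}+t_kp_\pi^k$ and $\check u^{k+2}+t_{k+1}p_\pi^{k+1}$, respectively. Since $q_k\le q_{k+1}$, their minimum values satisfy

$$(\bar\sigma_k+q_k)(u^{k+1})-r_k\le(\bar\sigma_k+q_{k+1})(\check u^{k+2})-r_{k+1}.$$

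Combine this with (2.9) for $k+1$ and with (2.8) at $u=u^{k+1}$. Using also (2.3) and (3.4), we get

$$(w_k+r_k)-(w_{k+1}+r_{k+1})\ge\check\pi_{k+1}(\check u^{k+2})-\bar\pi_k(u^{k+1})\ge(1-\kappa)v_k-|g^{k+1}|\,|d^k|.$$

The last product tends to zero. If $\liminf v_k$ were positive, the nonnegative sequence $w_k+r_k$ would eventually fall by a fixed positive amount at each iteration, which is impossible. ∎

### 4.2 Approximate solutions of the σ-subproblem

In the variant of [7, Sect. 4.2], Step 3 selects an affine function $\bar\sigma_k\le\sigma$ with gradient $p_\sigma^k$. It lets $u^{k+1}$ minimize $\bar\sigma_k+\bar\pi_k+q_k$, and defines $\bar\theta_k$, $p^k$, $v_k$ and $\epsilon_k$ as before. The selection must satisfy (2.9) and

$$\sigma(u^{k+1})-\bar\sigma_k(u^{k+1})\le\kappa_Nv_k\tag{4.1}$$

for a fixed $\kappa_N\in(0,1-\kappa)$.

Provided that such a selection is made in every pass, the conclusions of Theorem 3.2 hold for this variant under (3.1) alone. Indeed, we used the equality $\bar\sigma_k(u^{k+1})=\sigma(u^{k+1})$ only to obtain (2.9) and (3.4). The first is now a requirement. By (4.1), we have $u^{k+1}\in C$, and the second holds with $1-\kappa-\kappa_N>0$ in place of $1-\kappa$.
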